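\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}
\begin{frontmatter}

\title{Uniform Recovery of Attitude Tracking without State Jumps: Two Dimensions of Memory per Revolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A disturbance that exceeds the switching gain of a sliding mode controller can turn a rigid body through several revolutions. This paper determines how much memory is needed to restore tracking afterwards. The controllers are differential inclusions of Filippov type, initialized once, whose state does not jump. Recovery must be uniform over disturbed motions of bounded duration and speed, and memory is measured by the topological dimension of the set of controller states that occur. For a fully actuated body turned through at most $k$ revolutions, the least dimension lies between $2k$ and $2k+7$. On a compact connected Lie group with a bi-invariant metric it is $2\|\varrho\|L/\pi$ up to a bounded error, where $L$ bounds the length of the disturbed motion and $\varrho$ is the half-sum of the positive roots. On a closed connected manifold it is bounded if the manifold is aspherical, and grows linearly otherwise. The lower bounds come from the homology of the path space. The upper bounds are achieved by sliding mode controllers that assume a known model, exact measurements and no torque limit.
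\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Sliding mode controllers have been designed directly on $SO(3)$ \citep{gomez}, on the unit quaternions $\mathcal S^3$ \citep{ETa}, and on more general Lie groups and manifolds \citep{ETb,castanos}. On compact configuration spaces their stability is at best almost global, for topological reasons \citep{bhat}. For example, the sliding surface of \citet{ETa} contains an equilibrium at $-\bar1$. A disturbance that overpowers the controller and turns the body through one revolution can leave it there. Hybrid controllers avoid such failures with a logic variable that jumps \citep{mayhew}, and the topology of the discontinuities required by static feedback was studied by \citet{baryshnikov}.

The classical obstruction concerns all initial states of the closed loop. A designer, however, initializes the controller, and only the states that disturbances can then produce are relevant. The distinction matters. On the circle, a controller that integrates the angular rate recovers from any number of turns without a jump. On $SO(3)$, \citet{lee} obtain semi-global tracking by shifting the reference according to the initial error. Quaternions are another instance: a static law on $SO(3)$ can handle every turn of less than half a revolution, and remembering the sign of the quaternion raises the limit to a full revolution. It is natural to ask whether a richer internal state removes the limit, and if not, what each further revolution costs.

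The closest earlier result is due to \citet{belabbas}. They show that dynamic feedback on a fibre bundle with connected finite-dimensional fibre cannot globally stabilize a point of a noncontractible manifold. Their proof identifies the fibre with a loop space, whose homology is unbounded by a theorem of \citet{serre}. The link between controller states and loop spaces is thus already in their work. Their result is qualitative, assumes a bundle and a flow, and requires convergence from every state.

This paper answers the question above for initialized controllers, which may be time-varying and discontinuous but have no state jumps. Recovery is required to be uniform over disturbed motions of bounded duration and speed. The \emph{order} of a controller is the dimension of the set of its states that occur. For fully actuated systems the following is proved.
\begin{itemize}
\item The least order that recovers a rigid body from $k$ revolutions is between $2k$ and $2k+7$. The least order is also found, up to a bounded error, on every compact connected Lie group with a bi-invariant metric.
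\item On a closed connected manifold, a single controller recovers from disturbed motions of every length if and only if the manifold is aspherical. Otherwise the least order grows linearly with the length.
\item If Euclidean coordinates are counted instead of dimensions, $k\ge1$ revolutions on $\mathcal S^3$ require at least $2k+1$ of them. An explicit sliding mode controller uses $3k$.
\end{itemize}
The controllers assume a known model, exact measurements and no torque limit. They reject bounded matched disturbances, and they are not told when the large disturbance ends.

The proofs use broken geodesics and the Morse theory of Lie groups \citep{bott,milnor}. A linear relation between length and homological degree was found for simply connected manifolds by \citet{gromov}. To allow any fundamental group, the depth argument of \citet{fhlt} is adapted. Storing a deformable path to the goal recalls the elastic bands of \citet{quinlan}, and iterating a map with two continuous registers follows \citet{branicky}.

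Section \ref{sec2} states the problem. Section \ref{sec3} contains the lower bounds and Section \ref{sec4} the controllers. The main theorems are assembled in Section \ref{sec5}, and Section \ref{sec6} concludes.

\subsection{Notation}

Throughout, $\Q$ is a closed connected Riemannian manifold of dimension $n\ge1$, with base point $o$ and injectivity radius $r$. It is \emph{aspherical} if its universal cover is contractible. The covariant derivative along a curve is $\nabla_t$. The space of paths from $o$ to $x$ is $\Omega_x$; concatenation is written $*$, and a bar reverses a path. The set $\Sgn(s)$ is $\{s/\|s\|\}$ for $s\ne0$ and the closed unit ball for $s=0$. The symbol $\dim$ denotes covering dimension. For subsets of Euclidean space it is monotone and does not exceed the Hausdorff dimension \citep{hurewicz}.

The letter $G$ denotes a compact connected Lie group with a bi-invariant metric, identity $o$ and Lie algebra $\mathfrak g$. Its roots $\alpha$ are linear forms on a maximal abelian subalgebra $\mathfrak t$, normalized so that $\mathrm{ad}_H$ has eigenvalues $\pm i\alpha(H)$ on $\mathfrak t^\perp$. Put
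\[
\varrho=\tfrac12\sum_{\alpha>0}\alpha,\qquad \mu=2\|\varrho\|/\pi .
\]
The unit sphere $\mathcal S^3$, with identity $\bar1$, has one positive root, and $|\alpha(H)|=2\|H\|$. The metric on $SO(3)$ is the one that makes $\mathcal S^3\to SO(3)$ a local isometry.

\section{Error dynamics and recovery}\label{sec2}

\subsection{Rotational Motion}

The tracking error is modelled by
\begin{equation}\label{eq:plant}
\nabla_t\dot q=u+d,\qquad q\in\Q,\quad u,d\in T_q\Q,
\end{equation}
with control $u$, disturbance $d$ and target $o$.

To see that this covers attitude tracking, consider a body with quaternion $q_b$ and dynamics $M\dot\omega=M\omega\times\omega+\tau+\tau_p$, where $\tau_p$ is a perturbation. Let the reference $q_d$ have a $C^1$ angular velocity $\omega_d$. Put $q=q_d^{-1}q_b$ and $\omega_e=\omega-q^{-1}\omega_dq$, with vectors read as pure quaternions. Then $\dot q=\frac12q\omega_e$ and $\nabla_t\dot q=\frac12q\dot\omega_e$. Hence \eqref{eq:plant} holds with $d=\frac12qM^{-1}\tau_p$, after an invertible affine change of input $\tau\mapsto u$ that is continuous in time and state. The length of $q(\cdot)$ is $\frac12\int\|\omega_e\|\,dt$, so one revolution has length $\pi$.

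\subsection{Control Objectives}

A \emph{controller with $\nu$ coordinates} consists of an initial value $z_0\in\R^\nu$ and an inclusion
\begin{equation}\label{eq:ctrl}
(u,\dot z)\in\Phi(t,q,\dot q,z).
\end{equation}
The map $\Phi$ is upper semicontinuous, with nonempty compact convex values, on an open subset of $[0,\infty)\times T\Q\times\R^\nu$. This includes continuous laws and Filippov regularizations of discontinuous ones. Smooth dynamics on a manifold are included by embedding the manifold and extending the equations. The closed loop starts from $(q,\dot q,z)=(o,0,z_0)$.

Fix $\delta\ge0$. An \emph{upset} is a curve $\gamma:[0,T]\to\Q$ with Lipschitz velocity that starts from rest at $o$. A \emph{motion} of this upset is a maximal solution of \eqref{eq:plant}--\eqref{eq:ctrl} in which $d$ enforces $q=\gamma$ until the release time $T$, and is measurable with $\|d\|\le\delta$ afterwards.

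\begin{defn}[\textbf{Recovery and order}]\label{def}
Let $L>0$. A controller is \emph{$L$-recovering} if all motions of upsets of length at most $L$ exist on $[0,\infty)$ and satisfy $(q,\dot q)\to(o,0)$. For each $c>0$, the convergence must be uniform over those motions with $T\le c$ and $\|\dot\gamma\|\le c$.

The \emph{order} of such a controller is the dimension of the set of values of $z$ along all motions of upsets of length at most $L$. The least possible order is denoted by $m(L)$.
\end{defn}

The order is at most $\nu$. It does not count redundant coordinates, so a stored unit quaternion contributes three and not four. Uniformity takes the place of stability in this formulation; see Corollary \ref{cor}.

\section{Path Space and Controller Memory}\label{sec3}

\subsection{What a Recovering Controller Remembers}

Three standard facts are needed.

(A) A map $\Phi$ as in \eqref{eq:ctrl} has locally Lipschitz single-valued approximations $\Phi_\varepsilon$ whose graphs lie within $\varepsilon$ of its graph \citep[Sec.~1.12]{aubin}. Here $\Q$ is embedded in Euclidean space and the approximate control is projected onto $T_q\Q$. This adds an error $O(\varepsilon)$ on compact sets.

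(B) Suppose that all solutions of such an inclusion, for a compact set of initial data and parameters, exist on a compact interval. Then they form a compact set. Every solution of a sufficiently close approximation, with sufficiently close data, exists on that interval and is uniformly close to one of them \citep[\S\S7--8]{filippov}.

(C) Let $Z\subset\R^D$ be compact and $\varepsilon>0$. There is a Lipschitz map on a neighbourhood of $Z$ that moves points by less than $\varepsilon$ and takes values in a compact polyhedron of dimension at most $\dim Z$, lying within $\varepsilon$ of $Z$. This is Alexandroff's approximation \citep[Ch.~V]{hurewicz}. To obtain it, cover $Z$ by finitely many small open sets, no $\dim Z+2$ of which meet, and average one point from each with a smooth partition of unity.

A \emph{test family of length $L$ and degree $j\ge1$} is a map $f:Y\to\Omega_x$, $\sigma\mapsto\gamma_\sigma$, from a compact polyhedron, with the following properties. The paths are smooth, have length at most $L$, are flat at both ends, and depend continuously on $\sigma$ in the $C^2$ topology. Moreover, $f$ is nonzero on $H_j(\,\cdot\,;\F)$ for some field $\F$.

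Fix a smooth nondecreasing surjection $\chi:[0,1]\to[0,1]$ that is flat at both ends. A continuous family of broken geodesics acquires the required regularity when each link is reparametrized by $\chi$. For $T>0$, a test family defines the upsets
\begin{equation}\label{eq:test}
t\mapsto\gamma_\sigma\big(a\chi(t/T)\big),\qquad(\sigma,a)\in Y\times[0,1].
\end{equation}
Each follows an initial part of $\gamma_\sigma$ and ends at rest.

\begin{lem}[\textbf{Memory bound}]\label{lem:memory}
Consider a test family of degree $j$, and let $T^*>T$. Suppose that all motions of the upsets \eqref{eq:test}, with $d=0$ after release, exist on $[0,T^*]$ and satisfy $\dist(q(T^*),o)<r$. Then the set of their values $z(T)$ has dimension at least $j$, and $\nu\ge j+1$.

In particular, if the family has length $L$, every $L$-recovering controller has order at least $j$ and at least $j+1$ coordinates.
\end{lem}
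\begin{pf}
During an upset, $z$ solves the projection of \eqref{eq:ctrl} onto its second component, with parameters $(\sigma,a)$. By (B), the set $\mathcal R$ of release states $(q(T),z(T))$ is compact. Every undisturbed solution that starts at time $T$ from rest in $\mathcal R$ continues a motion, so it satisfies the hypothesis.

By (B) again, $\mathcal R$ has an open neighbourhood $\mathcal V$ with the following property for all small $\varepsilon$. The undisturbed closed loop with $\Phi_\varepsilon$, started at time $T$ from rest at $(q,z)\in\mathcal V$, exists until $T^*$ and ends at distance less than $r$ from $o$. Appending the minimal geodesic to its configuration curve gives a path $P(q,z)$ from $q$ to $o$. This path is continuous in $(q,z)$, since $\Phi_\varepsilon$ is locally Lipschitz.

Put
\[
Z=\{z:(x,z)\in\mathcal R\},\qquad V=\{z:(x,z)\in\mathcal V\}.
\]
By (C) and a straight-line homotopy, $Z$ has a neighbourhood $V'\subset V$ whose inclusion into $V$ factors, up to homotopy, through a polyhedron of dimension at most $\dim Z$. These sets do not depend on $\varepsilon$.

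Let $\zeta(\sigma,a)$ be the state reached by $\Phi_\varepsilon$ at the end of the upset \eqref{eq:test}. By (B), we can fix $\varepsilon$ so small that $\zeta$ is defined and continuous, $(\gamma_\sigma(a),\zeta(\sigma,a))\in\mathcal V$, and $\zeta(\sigma,1)\in V'$. The loops
\[
\gamma_\sigma(a\,\cdot)*P\big(\gamma_\sigma(a),\zeta(\sigma,a)\big)
\]
depend continuously on $(\sigma,a)$. For $a=0$ the upset is constant, so they all equal one loop $\gamma_*$. Letting $a$ increase to $1$ and cancelling the return path shows that $f$ is homotopic to
\[
\sigma\mapsto\gamma_* *\overline{P\big(x,\zeta(\sigma,1)\big)} .
\]
Thus $f$ factors up to homotopy as $Y\to V'\to V\to\Omega_x$. Since $f$ is nonzero on $H_j$, it follows that $\dim Z\ge j$ and $H_j(V;\F)\ne0$. An open subset of $\R^\nu$ has no homology in positive degrees $j\ge\nu$, so $\nu\ge j+1$.

Finally, the upsets \eqref{eq:test} have fixed duration and bounded speed. For an $L$-recovering controller, Definition \ref{def} therefore supplies $T^*$.
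\end{pf}

\subsection{Test Families of Large Degree}

For $H\in\mathfrak t$, the index plus the nullity of the geodesic $\exp(tH)$, $0\le t\le1$, is
\[
\iota(H)=2\sum_{\alpha>0}\big\lfloor|\alpha(H)|/2\pi\big\rfloor .
\]
The nullity vanishes if no $\alpha(H)$ lies in $2\pi\mathbb Z$ \citep[\S\S15, 20, 21]{milnor}. Define
\[
I(L)=\max_{\|H\|\le L}\iota(H).
\]
Every element of $\mathfrak g$ is conjugate to some $H\in\mathfrak t$ with $\alpha(H)\ge0$ for all $\alpha>0$. For such $H$ one has $\iota(H)\le2\varrho(H)/\pi$. Hence
\begin{equation}\label{eq:I}
I(L)\le\mu L .
\end{equation}
On $\mathcal S^3$ and $SO(3)$, $I(L)=2\lfloor L/\pi\rfloor$. Since $\iota$ is integer-valued and upper semicontinuous, $I(L')=I(L)$ for all $L'>L$ close to $L$.

\begin{lem}[\textbf{Test families}]\label{lem:families}
There are test families
\begin{enumerate}
\item on $\mathcal S^3$ and $SO(3)$, of length $k\pi$ and degree $2k$, for every integer $k\ge1$;
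\item on $G$, of length $L$ and degree at least $\mu L-n$, whenever $\mu L>n$;
\item on every $\Q$ that is not aspherical, of length $jC$ and degree at least $j$, for every integer $j\ge1$, with $C>0$ independent of $j$.
\end{enumerate}
\end{lem}
\begin{pf}
(1) Perform $k$ successive full revolutions about arbitrary axes. This concatenates $k$ meridians between $\bar1$ and $-\bar1$, and gives a family parametrized by $(\mathcal S^2)^k$. The Pontryagin algebra $H_*(\Omega_{\bar1};\mathbb Q)$ is polynomial on a class $b$ of degree two, carried by the meridians closed up with one fixed meridian \citep{bottsamelson}. At each intermediate visit to $-\bar1$, insert the fixed meridian and its reverse. If $k$ is odd, also close the path with it. The fundamental class is then seen to map to $\pm b^k\ne0$. Projection to $SO(3)$ preserves lengths and identifies the path space with a component of a path space of $SO(3)$.

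(2) Choose $H\in\mathfrak t$ with $\|H\|<L$, with $2\varrho(H)/\pi\ge\mu L-1$, and with no $\alpha(H)$ in $2\pi\mathbb Z$. There are at most $(n-1)/2$ positive roots, so $\iota(H)\ge\mu L-n$.

Let $x=\exp H$. The fixed space of $\mathrm{Ad}_x$ is $\mathfrak t$. Thus every $H'$ with $\exp H'=x$ lies in $\mathfrak t$, and $\alpha(H')\equiv\alpha(H)$ modulo $2\pi$. All geodesics from $o$ to $x$ are therefore nondegenerate and of even index. As in \citet{bott}, only even-dimensional cells are attached when the energy increases.

Take a regular value of the energy between $\|H\|^2$ and $L^2$. Its sublevel set has nonzero homology in degree $\iota(H)$, and this homology injects into that of $\Omega_x$. The sublevel set deformation retracts onto broken geodesics of length at most $L$ \citep[\S\S16--17]{milnor}. A cycle representing a nonzero class gives the family.

(3) The identity component of $\Omega_o$ is the loop space of the universal cover. By Lemma \ref{lem:algebra} in the Appendix, there are finitely many homogeneous homology classes of positive degree that generate an infinite-dimensional algebra. Represent them by families of broken geodesic loops, and let $C$ bound the lengths. For each $j$, some product of $j$ of these classes is nonzero, since otherwise the algebra would be finite-dimensional. Concatenating the corresponding families represents this product.
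\end{pf}

\begin{rem}
Accepting either of $\pm\bar1$ as the final quaternion does not weaken the bound on $\mathcal S^3$. One projects the paths in the proof of Lemma \ref{lem:memory} to $SO(3)$ before closing them. Nor does it help to announce the release time, which is the same for all upsets \eqref{eq:test}.
\end{rem}

\section{Controller Design}\label{sec4}

\subsection{Reaching the Sliding Surface}

Every controller below has a sliding variable $s=\dot q-X(q,z)$ such that $\nabla_tX$, along solutions, is a continuous function of $(q,\dot q,z)$. The control law is
\begin{equation}\label{eq:law}
u\in\nabla_tX-\big(\delta+K(1+\|s\|^3)\big)\Sgn(s),\qquad K>0 .
\end{equation}

\begin{lem}[\textbf{Reaching phase}]\label{lem:reach}
As long as a motion exists, $\|s\|$ is nonincreasing after $T$, it vanishes for $t\ge T+2/K$, and $\int_T^t\|s\|\le2/K$.
\end{lem}
\begin{pf}
After release, $\frac d{dt}\|s\|\le-K(1+\|s\|^3)$ almost everywhere on $\{s\ne0\}$. The claims follow from
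\[
\int_0^\infty\frac{dx}{1+x^3}=\int_0^\infty\frac{x\,dx}{1+x^3}=\frac{2\pi}{3\sqrt3}<2 .
\]
\end{pf}

\subsection{A Sliding Surface Built on a Chain}

Put $x_0=o$ and $x_N=q$, and let the controller state be $(x_1,\dots,x_{N-1})\in\Q^{N-1}$, initially $(o,\dots,o)$. The controller is defined where all the lengths $\theta_i=\dist(x_{i-1},x_i)$ are less than $r$. Let $P_i:T_{x_i}\Q\to T_q\Q$ be parallel transport along the broken geodesic through $x_i,\dots,x_N$. The vectors
\[
w_i=-P_i\log_{x_i}x_{i-1},\qquad\|w_i\|=\theta_i,
\]
depend smoothly on the nodes. For $\lambda>0$, define
\begin{align}
s&=\dot q+\lambda\sum_{j=1}^Nw_j,\label{eq:s}\\
P_i\dot x_i&=\frac iN\,s-\lambda\sum_{j=1}^iw_j,\qquad0<i<N.\label{eq:chain}
\end{align}
In this way any departure from sliding is shared equally among the links. For $N=1$ on $\mathcal S^3$,
\[
s=\dot q+\lambda\frac{\theta_1}{\sin\theta_1}(q_0q-\bar1),
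\]
where $q_0$ is the scalar part of $q$. Apart from the factor $\theta_1/\sin\theta_1$, this is the sliding variable of \citet{ETa}.

\begin{lem}[\textbf{Chain controller}]\label{lem:chain}
If $L+2/K<Nr$, the controller \eqref{eq:law}--\eqref{eq:chain} is $L$-recovering, and for $t\ge T+2/K$,
\[
\dist(q(t),o)\le(L+2/K)\,\mathrm e^{-\lambda(t-T-2/K)} .
\]
Its order is at most $n(N-1)$. On $G$ it can be written with $n(N-1)$ coordinates.
\end{lem}
\begin{pf}
Equation \eqref{eq:chain} also holds for $i=0$ and, by \eqref{eq:s}, for $i=N$. The first variation formula gives
\[
\tfrac12\tfrac d{dt}\theta_i^2=\langle w_i,P_i\dot x_i-P_{i-1}\dot x_{i-1}\rangle=\langle w_i,s/N-\lambda w_i\rangle .
\]
Hence $\Theta=\max_i\theta_i$ satisfies, almost everywhere,
\begin{equation}\label{eq:Theta}
\dot\Theta\le\frac{\|s\|}N-\lambda\Theta\le\frac{\|\dot q\|}N .
\end{equation}
The second inequality uses $\|s\|\le\|\dot q\|+\lambda N\Theta$.

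Apply the second bound in \eqref{eq:Theta} before release, and the first bound with Lemma \ref{lem:reach} after it. This gives $N\Theta\le L+2/K<Nr$. The velocity is also bounded, because $s$ is. The state thus stays in a compact subset of the domain, and the motion exists for all time.

Once $s=0$, one has $\dot\Theta\le-\lambda\Theta$ and $\|\dot q\|\le\lambda N\Theta$. Since $\dist(q,o)\le N\Theta$, the convergence follows. On $G$, the vectors $\log(x_{i-1}^{-1}x_i)$, $0<i<N$, are coordinates for the controller state.
\end{pf}

\subsection{Compression of the Chain}

On $\mathcal S^3$ the chain uses three dimensions per revolution. To reduce this to two, it will be kept near the attractor of a curve-shortening flow.

Let $\Q=G$. Fix $L'>L$ with $I(L')=I(L)=:I$, and fix $N$ with $L'/\sqrt N<r$. Embed $G^N$ in some $\R^D$. For a chain $y=(x_1,\dots,x_N)\in G^N$, with $x_0=o$, put
\[
e(y)=x_N,\qquad\ell(y)=\Big(N\sum_i\theta_i^2\Big)^{1/2}\ge\sum_i\theta_i .
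\]
The endpoint $e(y)$ is no longer required to equal $q$. The set $\mathcal C=\{\ell\le L'\}$ is compact, and all its links are shorter than $r$.

\begin{lem}[\textbf{Compression}]\label{lem:compress}
For each $\eta>0$ there is a Lipschitz map $\Pi_\eta:\mathcal C\to G^N$ such that
\[
\ell(\Pi_\eta y)\le\ell(y)+\eta,\qquad\dist\big(e(\Pi_\eta y),e(y)\big)\le\eta .
\]
Its image lies in a Lipschitz image of a compact polyhedron of dimension at most $I+n$.
\end{lem}
\begin{pf}
Let $\varphi_t$ be the negative gradient flow of $\ell^2$ in $x_1,\dots,x_{N-1}$, with $x_N$ held fixed. It preserves $e$, does not increase $\ell$, and maps $\mathcal C$ into itself for $t\ge0$.

Its equilibria in $\mathcal C$ are the geodesics of length at most $L'$ with equally spaced nodes. At each of them the Hessian has the index and nullity of the geodesic \citep[\S16]{milnor}. The linearized flow is block triangular, with diagonal blocks minus this Hessian and the $n\times n$ zero matrix. It therefore has at most $I+n$ eigenvalues with nonnegative real part.

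By the centre-unstable manifold theorem \citep[Thm.~III.7]{shub}, each equilibrium has an open neighbourhood $U$ and a $C^1$ disc, of dimension at most $I+n$, that contains every point whose backward orbit stays in $U$. Finitely many such neighbourhoods cover the equilibria in $\mathcal C$.

Let $\mathcal C_\infty=\bigcap_{t\ge0}\varphi_t(\mathcal C)$. The backward orbit of any of its points stays in $\mathcal C$, and is a gradient trajectory of a real-analytic function on a level set of $e$. Such a trajectory converges to a single equilibrium \citep{loja}, so its tail lies in one of the discs. Hence $\mathcal C_\infty$ is covered by the images, under $\varphi_1,\varphi_2,\dots$, of the parts of the discs in $\mathcal C$. Its Hausdorff dimension, and thus $\dim\mathcal C_\infty$, is at most $I+n$.

Apply (C) to $\mathcal C_\infty$, and follow the resulting map by the nearest-point projection onto $G^N$. This gives a Lipschitz map $\psi$, defined near $\mathcal C_\infty$ and as close to the identity as desired. The nested compact sets $\varphi_t(\mathcal C)$ lie in its domain for large $t$. Take $\Pi_\eta=\psi\circ\varphi_t$.
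\end{pf}

Two more operations on chains are needed. For $\xi\in\mathfrak g$, let $A(y,\xi)$ be the chain with nodes $x_i\exp(i\xi/N)$. By bi-invariance each link grows by at most $\|\xi\|/N$, so
\begin{equation}\label{eq:A}
\begin{aligned}
e(A(y,\xi))&=e(y)\exp\xi,\\
\ell(A(y,\xi))&\le\ell(y)+\|\xi\| .
\end{aligned}
\end{equation}
For $0<\varepsilon<1$ and $y\in\mathcal C$, let $S(y)$ be obtained by replacing each increment $p_i=x_{i-1}^{-1}x_i$ with $\exp((1-\varepsilon)\log p_i)$. Changing the increments one at a time gives
\begin{equation}\label{eq:S}
\begin{aligned}
\ell(S(y))&=(1-\varepsilon)\ell(y),\\
\dist\big(e(S(y)),e(y)\big)&\le\varepsilon\ell(y).
\end{aligned}
\end{equation}
With $\eta_j=2^{-j}\eta$, $j\ge0$, define
\[
F_j=\Pi_{\eta_j}\circ S\circ A\quad\text{on }\{(y,\xi):\ell(y)+\|\xi\|\le L'\}.
\]
Each $F_j$ is Lipschitz. Extend it to a Lipschitz map $\R^D\times\mathfrak g\to\R^D$.

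\subsection{A Controller of Nearly Least Order}

Write $v=q^{-1}\dot q\in\mathfrak g$. Choose a smooth compactly supported map $\Lambda:\R^D\times G\to\mathfrak g$ such that
\[
\Lambda(y,q)=\log\big(e(y)^{-1}q\big)
\]
whenever $y\in G^N$ and $\dist(e(y),q)\le r/2$. Let $c_\Lambda$ bound $\Lambda$ and its derivative in $q$. Choose $\varepsilon,\eta,h>0$ small and $K$ large, so that
\begin{align}
\varepsilon L'+\eta+h&\le r/2,\label{eq:par1}\\
L+2(1+c_\Lambda)/K+h+4\eta&\le L'.\label{eq:par2}
\end{align}
Let $K_1=c_\Lambda(2+h)+\operatorname{diam}G^N$, with the diameter taken in $\R^D$.

The controller state is $(\phi,\xi,y,y')\in\R\times\mathfrak g\times\R^D\times\R^D$. Initially $\phi=0$, $\xi=0$ and $y=y'=(o,\dots,o)$. The phase obeys
\[
\dot\phi=4(1+\|v\|)/h .
\]
A cycle, in which $\phi$ increases by $4$, lasts at most $h$, and during it $q$ travels at most $h$. For $\phi-4j$ in $(0,1)$, $(1,2)$ and $(2,3)$, respectively, with $j=0,1,\dots$, set
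\begin{equation}\label{eq:reg}
\begin{aligned}
\dot\xi&\in-K_1\dot\phi\,\Sgn\big(\xi-\Lambda(y,q)\big),\\
\dot y'&\in-K_1\dot\phi\,\Sgn\big(y'-F_j(y,\xi)\big),\\
\dot y&\in-K_1\dot\phi\,\Sgn(y-y').
\end{aligned}
\end{equation}
Each register is constant outside its own phase. At integer values of $\phi$, take the convex hull of the adjacent right-hand sides. These values are crossed instantly, because $\dot\phi\ge4/h$.

Let $\beta:\R\to[0,1]$ be smooth, $4$-periodic, not identically zero, and supported in $(3,4)+4\mathbb Z$. The control is \eqref{eq:law}, with the left-trivialized sliding variable
\begin{equation}\label{eq:s2}
s=v+\beta(\phi)\Lambda(y,q).
\end{equation}
Since $y$ is constant on the support of $\beta$, the derivative of $\beta\Lambda$ is a continuous function of the state, as \eqref{eq:law} requires.

\begin{lem}[\textbf{Compressed controller}]\label{lem:sharp}
The controller \eqref{eq:law}, \eqref{eq:reg}, \eqref{eq:s2} is $L$-recovering and has order at most $I(L)+2n+1$.
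\end{lem}
\begin{pf}
The controller is defined everywhere, $\|\dot z\|$ is bounded by a multiple of $1+\|v\|$, and $\|v\|\le\|s\|+c_\Lambda$. By Lemma \ref{lem:reach}, all motions exist for all time.

\emph{The registers.} Let $t_j$ be the time at which $\phi=4j+1$. Put $a_j=q(t_j)$, $y_j=y(t_j)$ and $\xi_j=\xi(t_j)$. In the first phase, $\|\xi-\Lambda\|$ starts at no more than $2c_\Lambda$. While positive, it decreases at rate at least $K_1-c_\Lambda h/4\ge2c_\Lambda$ with respect to $\phi$. Hence $\xi_j=\Lambda(y_j,a_j)$.

In each of the next two phases, one register moves along a straight segment towards a fixed point, at speed $K_1$ with respect to $\phi$, and stops on arrival. If $y'(t_j)=y_j$, and both $y_j$ and $F_j(y_j,\xi_j)$ lie in $G^N$, the two registers arrive in time. They then both equal
\begin{equation}\label{eq:update}
y_{j+1}=F_j(y_j,\xi_j).
\end{equation}

\emph{The length estimate.} Define
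\[
D_j=\dist(e(y_j),a_j),\qquad W_j=\ell(y_j)+D_j .
\]
We show by induction that $y'(t_j)=y_j\in G^N$, $D_j\le r/2$ and $W_j\le L'$. This holds for $j=0$, because $W_0=D_0$ is at most the distance travelled by time $t_0$, which is at most $h$.

Suppose that it holds up to $j$. Then $\xi_j=\log(e(y_j)^{-1}a_j)$, so $(y_j,\xi_j)$ lies in the original domain of $F_j$ and \eqref{eq:update} holds. From \eqref{eq:A}, \eqref{eq:S} and Lemma \ref{lem:compress},
\begin{equation}\label{eq:step}
\begin{aligned}
\ell(y_{j+1})&\le(1-\varepsilon)W_j+\eta_j,\\
\dist(e(y_{j+1}),a_j)&\le\varepsilon W_j+\eta_j .
\end{aligned}
\end{equation}
Let $l_j\le h$ be the length of $q$ on $[t_j,t_{j+1}]$. By \eqref{eq:par1}, $q$ stays within $r/2$ of $e(y_{j+1})$ on this interval. In particular $D_{j+1}\le r/2$, and
\begin{equation}\label{eq:W1}
W_{j+1}\le W_j+l_j+2\eta_j .
\end{equation}

Let $J$ be the first index with $t_J\ge T+2/K$. If $j\ge J$, then $s=0$ on $[t_j,t_{j+1}]$. The configuration is at rest except in the fourth phase. There it moves along the geodesic towards $e(y_{j+1})$, and its distance from that point decays at the relative rate $\beta(\phi)$. Since $\|v\|\le c_\Lambda$, this distance is multiplied by at most
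\[
\vartheta=\exp\Big(-\frac h{4(1+c_\Lambda)}\int_3^4\beta\Big)<1 .
\]
Together with \eqref{eq:step}, this gives
\begin{equation}\label{eq:W2}
W_{j+1}\le\big(1-\varepsilon(1-\vartheta)\big)W_j+2\eta_j,\qquad j\ge J .
\end{equation}
By Lemma \ref{lem:reach}, the length of $q$ on $[0,t_J]$ is at most $L+2(1+c_\Lambda)/K+h$. Use \eqref{eq:W1} for indices below $J$ and \eqref{eq:W2} for the others. Since $\sum_j2\eta_j=4\eta$, condition \eqref{eq:par2} yields $W_{j+1}\le L'$. The induction is complete.

\emph{Convergence.} By \eqref{eq:W2}, $W_j\to0$ exponentially in $j-J$, with constants independent of the motion. One has $\dist(a_j,o)\le W_j$. For $j\ge J$, also $\|v\|\le\varepsilon W_j+\eta_j$ on $[t_j,t_{j+1}]$. Each cycle lasts at most $h$, and $t_J\le T+2/K+h$. Thus $(q,\dot q)\to(o,0)$ uniformly as $t-T\to\infty$.

\emph{The order.} By Lemma \ref{lem:compress}, each $y_j$ lies in a Lipschitz image of a compact polyhedron of dimension at most $I+n$, which depends on $j$ but not on the motion. In the first and fourth phases the state has the form $(\phi,\xi,y_j,y_j)$ for some $j$.

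In the second and third phases, $y$ and $y'$ are Lipschitz functions of $(\phi,\xi_j,y_j)$. Indeed, the position at time $\tau$ of a point that moves from $p$ to $p'$ at speed $K_1$ and stops there is Lipschitz in $(p,p',\tau)$. All states that occur thus lie in a countable union of Lipschitz images of subsets of $\R^{I+2n+1}$. This bounds their Hausdorff dimension, and hence the order.
\end{pf}

\subsection{Aspherical Configuration Manifolds}

\begin{lem}[\textbf{Aspherical case}]\label{lem:asph}
If $\Q$ is aspherical, one controller of order at most $n+4$ is $L$-recovering for every $L$.
\end{lem}
\begin{pf}
Let $\tilde\Q$ be the universal cover, and let $\tilde o$ lie over $o$. A product of two contractible open manifolds of positive dimensions, with total dimension at least five, is diffeomorphic to Euclidean space \citep{stallings}. Hence $\tilde\Q\times\R^4$ carries a smooth vector field $(X_1,X_2)$ for which $(\tilde o,0)$ is globally asymptotically stable. After multiplication by a positive function, the field is bounded in the complete product metric.

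Take $z=(\tilde q,w)$, starting from $(\tilde o,0)$. Let $\dot{\tilde q}$ be the lift of $\dot q$, let $\dot w=X_2(z)$, and use \eqref{eq:law} with $s=\dot q-X_1(z)$. Tangent spaces are identified by the covering map, and the equations are extended smoothly off the invariant set on which $\tilde q$ lies over $q$.

The upset has length at most $L$ and the field is bounded. By Lemma \ref{lem:reach}, $z$ therefore stays, until time $T+2/K$, in a compact set that depends only on $L$ and a bound for $T$. From then on $z$ follows $(X_1,X_2)$, whose convergence is uniform on compact sets.
\end{pf}

\section{Least order of a tracking controller}\label{sec5}

The following theorems concern the system \eqref{eq:plant} and the controllers \eqref{eq:ctrl}, with recovery and order as in Definition \ref{def}. They hold for every $\delta\ge0$ and $L>0$.

\begin{thm}[\textbf{Two dimensions per revolution}]\label{thm1}
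On a compact connected Lie group of dimension $n$ with a bi-invariant metric,
\[
\frac{2\|\varrho\|}\pi L-n\;\le\;m(L)\;\le\;\frac{2\|\varrho\|}\pi L+2n+1 .
\]
On $\mathcal S^3$ and on $SO(3)$, with $k=\lfloor L/\pi\rfloor$,
\[
2k\le m(L)\le2k+7 .
\]
On $\mathcal S^3$, for $k\ge1$, the least number of coordinates of an $L$-recovering controller is between $2k+1$ and $3k$. In particular, it is exactly three when $\pi\le L<2\pi$.
\end{thm}
\begin{pf}
The lower bounds, when positive, follow from Lemma \ref{lem:memory} and parts (1) and (2) of Lemma \ref{lem:families}. The upper bounds on $m(L)$ follow from Lemma \ref{lem:sharp}, from \eqref{eq:I}, and from $I(L)=2k$ on the two attitude groups. For the last upper bound, apply Lemma \ref{lem:chain} with $r=\pi$, $N=k+1$ and $K$ large.
\end{pf}

\begin{thm}[\textbf{Bounded or linear memory}]\label{thm2}
Let $\Q$ be a closed connected Riemannian manifold. If $\Q$ is aspherical, one controller of order at most $n+4$ is $L$-recovering for all $L$. Otherwise there is $C>0$ such that
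\[
\lfloor L/C\rfloor\le m(L)\le n\lfloor L/r\rfloor ,
\]
and no controller is $L$-recovering for all $L$.
\end{thm}
\begin{pf}
The first statement is Lemma \ref{lem:asph}. The lower bound follows from Lemma \ref{lem:memory} and part (3) of Lemma \ref{lem:families}. The upper bound is Lemma \ref{lem:chain} with $N=\lfloor L/r\rfloor+1$. A controller that is $L$-recovering for all $L$ would give $m(L)\le\nu$ for all $L$.
\end{pf}

For a locally stable design, the lower bound means an actual loss of convergence. It can be caused by a disturbance that barely exceeds the control authority.

\begin{cor}[\textbf{Loss of convergence}]\label{cor}
On $\mathcal S^3$ or $SO(3)$, consider a time-invariant controller with $\nu$ coordinates whose motions exist throughout every upset. Suppose that the undisturbed closed loop has a locally asymptotically stable compact set $\mathcal A$ on which $q=o$. Let $k=\max\{1,\lceil\nu/2\rceil\}$ and $\varepsilon>0$.

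Then there is an upset of at most $k$ revolutions, ending at rest and with speed and acceleration below $\varepsilon$, after which some undisturbed solution does not converge to $\mathcal A$. If the controller satisfies $\|u\|\le U$, the disturbance that produces it satisfies $\|d\|\le U+\varepsilon$.
\end{cor}
\begin{pf}
Use the family in part (1) of Lemma \ref{lem:families}. Take $T$ so large that the upsets \eqref{eq:test} have speed and acceleration below $\varepsilon$. Their release states form a compact set by (B). If every undisturbed solution from this set converged to $\mathcal A$, the convergence would be uniform \citep[Ch.~7]{goebel}. Lemma \ref{lem:memory} would then give $\nu\ge2k+1$, which is false. The bound on $d$ follows from \eqref{eq:plant}.
\end{pf}

\section{Conclusions}\label{sec6}

No finite-dimensional controller without state jumps, in the class \eqref{eq:ctrl}, restores attitude tracking uniformly after upsets of every length, however it is initialized. The memory required grows by two dimensions per revolution, and a sliding mode controller attains this rate up to seven additional dimensions. On a compact Lie group the rate is determined by the roots, and among closed manifolds the cost is bounded exactly in the aspherical case.

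The nearly optimal controller is an existence result. Its reachable set is described with redundant coordinates, its phase variable is unbounded, and its behaviour under measurement noise has not been studied. The explicit chain controller is the natural one to implement. For $k\ge2$, the least number of Euclidean coordinates on $\mathcal S^3$ has only been located between $2k+1$ and $3k$.

\appendix
\section{Products in Loop Space Homology}

The following argument adapts the idea behind the depth theorem of \citet{fhlt}. It is given in full because the homology of a universal cover need not be finitely generated.

\begin{lem}[\textbf{Long nonzero products}]\label{lem:algebra}
Let $X$ be a countable, finite-dimensional, simply connected CW complex that is not contractible. For some field $\F$, the Pontryagin algebra $A=H_*(\Omega X;\F)$ has a finitely generated subalgebra of infinite dimension.
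\end{lem}
\begin{pf}
Choose a prime field $\F$ for which $\tilde H_*(X;\F)\ne0$. The algebra $A$ is a connected graded Hopf algebra of countable dimension. It is nonzero in arbitrarily high degrees. Otherwise the top corner of the Serre spectral sequence of the path fibration would survive.

Suppose that every finitely generated subalgebra is finite-dimensional. Every element lies in a finite-dimensional graded subcoalgebra, and such a subcoalgebra generates a Hopf subalgebra. Thus $A$ is a strictly increasing union of finite-dimensional connected Hopf subalgebras $A_i$. Both $A$ and $A_{i+1}$ are free over $A_i$ \citep[Thm.~4.4]{milnormoore}, so the top degrees $d_i$ of the $A_i$ tend to infinity. Each $A_i$ is self-injective, with socle in degree $d_i$ \citep[Ch.~12]{margolis}.

Let $E$ be a free graded $A$-module on generators of nonnegative degree. It is free over $A_i$. Hence $\Ext^p_{A_i}(\F,E)$ vanishes for $p>0$, and for $p=0$ it lies in internal degrees at least $d_i$. In a fixed internal degree, the normalized bar cochain complex $\Hom(\bar A_i^{\otimes\bullet},E)$ is therefore acyclic for large $i$. Here a bar denotes the augmentation ideal. The corresponding complex for $A$ is the inverse limit of these complexes along surjective restriction maps, so it too is acyclic. Thus
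\begin{equation}\label{eq:ext}
\Ext_A^*(\F,E)=0 .
\end{equation}

Let $R=C_*(\Omega X;\F)$, using Moore loops. For a differential graded $R$-module $N$, the bar complex $\prod_p\Hom(\bar R^{\otimes p},N)$ computes $\Ext_R(\F,N)$. Its filtration by $p$ is complete, and the second page of the spectral sequence is $\Ext_A(\F,H(N))$. If this page vanishes, a cycle of filtration $p$ is the boundary of an element of filtration $p-1$, modulo filtration $p+1$. Iterating and using completeness shows that it is a boundary. By \eqref{eq:ext}, $\Ext_R(\F,N)=0$ whenever $H(N)$ is free over $A$ on generators of nonnegative degree.

Filter the Moore path space $PX$ by the preimages $P_b$ of the skeleta $X^b$. Trivializing the path fibration over each cell gives isomorphisms of $A$-modules
\[
H_*(P_b,P_{b-1};\F)\cong A\otimes H_b(X^b,X^{b-1};\F).
\]
These modules are free, and the filtration is finite. The long exact sequences give $\Ext_R(\F,C_*(PX;\F))=0$. Since $PX$ is contractible, this says that $\Ext_R(\F,\F)=0$. That is impossible, because the identity of $\F$ defines a nonzero class.
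\end{pf}

\end{document}
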